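# The Worst-Case Effect of Overlap in Iterative Block Matrix Inversion: A Sharp Power Law for Consecutive Index Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative block matrix inversion (IBMI) approximates the inverse of a symmetric positive definite matrix by cycling through $K$ index sets, which are overlapped to accelerate convergence. Write its convergence factor as $(N-1)/(N+1)$, so that $N$ measures the number of iterations. For matrices of any dimension with condition number at most $\kappa>1$, put $\gamma=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}$. When each index lies in a cyclically consecutive run of sets, we show that the worst case of $N$ is $\kappa K^\gamma$, up to absolute constants. For equal contiguous blocks visited from left to right, with each set spanning an odd number $\nu$ of blocks, the worst case has order $\nu^\gamma\log^2(K/\nu)$ when $\kappa$ is fixed and $K/\nu$ is large enough. On a single well-conditioned matrix, wide overlap can therefore raise the iteration count from $O(\log^2K)$ to a power of $K$. For arbitrary covering sets we prove a bound that is sublinear in $K$, without determining the best exponent.

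## 1. Introduction

Inverses of large symmetric positive definite matrices are needed throughout statistics and scientific computing. Paterson, Pestana and Dolean [11] introduced the IBMI algorithm, which applies the block inversion formula to index sets $\mathcal I_1,\dots,\mathcal I_K$ in turn. They prove convergence for two non-overlapping sets. Their experiments with covariance matrices indicate that overlap and good conditioning both give fast convergence with more sets. We determine how much of this can be guaranteed.

The IBMI update is a block BFGS update along coordinate directions [6], and its error is governed by the multiplicative Schwarz iteration matrix. Convergence for any covering sets therefore follows from Schwarz theory [1, 2]. For M-matrices, Benzi et al. [1] also show that extra overlap improves bounds in a weighted maximum norm. The identity of Xu and Zikatanov [13], recently extended by Park [10], expresses the contraction factor of a given problem variationally. It does not evaluate the worst case over a class of matrices.

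Without overlap, the Schwarz iteration is block Gauss–Seidel. Oswald's triangular truncation argument [8, 9] gives $O(\kappa^2\log^2K)$ iterations for a fixed error reduction, and his examples show that a logarithmic loss is unavoidable. Sun and Ye [12] give the bound $O(\kappa K)$, with a matching example when $\kappa$ is large relative to $K$.

With overlap, Griebel and Oswald [7] obtain logarithmic bounds for a suitably damped iteration. IBMI is undamped. If every index lies in about $\nu$ sets, the truncation argument then gives only $O(\nu\log^2K)$ at fixed $\kappa$. To our knowledge, it was not known whether any power of $\nu$ is necessary. We show that one is, and that its exponent is

$$\gamma=\frac{2\theta}{\pi},\qquad \theta=\arcsin\frac{\kappa-1}{\kappa+1}. \tag{1.1}$$

Here $\theta$ is the Kantorovich angle, the largest possible angle between $x$ and $Ax$. For example, $\gamma=1/3$ when $\kappa=3$, and $\gamma\approx0.87$ when $\kappa=100$.

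The proofs use fractional powers of $(1+z)/(1-z)$, a device from the theory of the Hilbert transform with power weights [5]. A related phenomenon is the power growth of orthogonal polynomials for weights bounded above and below, established by Denisov [3]. Our main upper bound is a semidefinite certificate in the spirit of performance estimation [4]. No result from these works is assumed.

### 1.1. Main Contributions

- **A sharp rate for consecutive sets.** Suppose each index lies in a cyclically consecutive run of sets, as it does in the contiguous partitionings of [11]. For every $\kappa>1$ and $K\ge2$,
$$\tfrac1{320}(\kappa+1)K^\gamma\le\sup N\le(\kappa+1)K^\gamma$$
(Theorems 3.3 and 4.3). The lower bound uses a window that slides forward and then back.
- **The dependence on the overlap.** For equal blocks visited from left to right, with each set spanning an odd number $\nu$ of blocks, $\sup N$ has order $\nu^\gamma\log^2(K/\nu)$ (Theorems 3.4 and 4.5). Here the constants depend on $\kappa$, and $K/\nu$ must exceed a constant depending on $\kappa$.
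- **A sublinear bound for all covering sets.** With no assumption on their arrangement, $N=O(\kappa^2K^{1-1/(400\kappa)})$ (Theorem 3.5).

Section 2 describes the algorithm and its error. Upper bounds are proved in Section 3, and matching examples are constructed in Section 4. Section 5 discusses what remains open.

## 2. The IBMI Algorithm

### 2.1. The Error Recurrence

Let $A\in\mathbb R^{p\times p}$ be symmetric positive definite, with inverse $H$ and condition number at most $\kappa>1$. A *cover* is a sequence $\mathcal I_1,\dots,\mathcal I_K$ with union $\{1,\dots,p\}$. Listing the indices of $\mathcal I=\mathcal I_k$ first, step $k$ of IBMI is

$$\tilde H\leftarrow\begin{bmatrix}A_{\mathcal I}^{-1}&0\\0&0\end{bmatrix}+Q_k\tilde HQ_k^\top,\qquad Q_k=\begin{bmatrix}0&-A_{\mathcal I}^{-1}A_{\mathcal I,\mathcal I^c}\\0&I\end{bmatrix}.$$

One iteration consists of steps $1,\dots,K$. Let $\tilde H^{(r)}$ be the approximation after $r$ iterations, and define

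$$T=Q_K\cdots Q_1,\qquad \rho=\rho(T),\qquad N=\frac{1+\rho^2}{1-\rho^2},\qquad \mathrm{err}_r=\|A^{1/2}\tilde H^{(r)}A^{1/2}-I\|_2 .$$

We write $\|x\|_A^2=x^*Ax$, and $\|x\|$ for the Euclidean norm.

**Lemma 2.1.** *For any initial guess, $\mathrm{err}_r\le\|T^r\|_A^2\,\mathrm{err}_0$. If $A\succeq2I$ and $\tilde H^{(0)}=I$, then $\mathrm{err}_r\ge\rho^{2r}$ for every $r$.*

*Proof.* Each step fixes $H$, so $\tilde H^{(r)}-H=T^r(\tilde H^{(0)}-H)(T^r)^\top$. This gives the first claim. In the second case $\tilde H^{(0)}-H\succeq H$, and hence $\mathrm{err}_r\ge\|T^r\|_A^2\ge\rho^{2r}$. ∎

Thus $\rho^2=(N-1)/(N+1)$ is the convergence factor. For large $N$, reducing the error by a factor $e$ takes about $N/2$ iterations asymptotically. Multiplying $A$ by a positive scalar does not change $T$, so our lower bounds are realised with the identity initial guess used in [11]. In the analysis we normalise instead by

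$$\kappa^{-1/2}I\preceq A\preceq\kappa^{1/2}I,\qquad\text{noting that }\ \kappa^{1/2}+\kappa^{-1/2}=2\sec\theta. \tag{2.1}$$

A *trajectory* is a sequence $x_k=Q_kx_{k-1}$. Put $d_k=x_{k-1}-x_k$, $y_k=Ax_k$ and $g_k=Ad_k=y_{k-1}-y_k$. Trajectories are characterised by two conditions:

$$d_k\text{ is supported in }\mathcal I_k,\qquad\text{the residual }y_k\text{ vanishes on }\mathcal I_k. \tag{2.2}$$

In particular, $Q_k$ is an $A$-orthogonal projection, and the energy lost in one iteration is

$$D:=\|x_0\|_A^2-\|x_K\|_A^2=\sum_k\|d_k\|_A^2. \tag{2.3}$$

If $\|x_0\|_A^2\le\beta D$ for all trajectories, then $N\le2\beta$.

### 2.2. The Multi-Block, Overlapping Case

An index $i$ is *active* at step $k$ if $i\in\mathcal I_k$. A cover is *consecutive* if the active steps of every index form an interval modulo $K$. An index *wraps* if these steps do not form an interval of $\{1,\dots,K\}$.

The *regular cover* divides $p=Km$ indices into $K$ blocks of size $m$ and extends each block by $h$ indices on both sides, as in [11, §4]:

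$$\mathcal I_k=\{i:\ (k-1)m-h<i\le km+h\}\cap\{1,\dots,p\}.$$

It is consecutive, and no index wraps. When $h$ is a multiple of $m$, each set spans at most $\nu=1+2h/m$ blocks and each index lies in at most $\nu$ sets. We call $\nu$ the *width*.

Below, $c$ and $C$ denote positive constants that depend only on $\kappa$, and $\mathrm i$ is the imaginary unit.

## 3. Convergence of the IBMI Algorithm

### 3.1. Consecutive Covers

We combine the steps of a trajectory using a positive semidefinite matrix whose entries have a prescribed phase.

**Lemma 3.1.** *For each $n\ge1$ there is a Hermitian $n\times n$ matrix $M$ with unit diagonal such that $M_{jk}\in e^{\mathrm i\theta}\mathbb R$ for $j>k$, and $M\succeq\mathbf 1\mathbf 1^\top/(2n^\gamma)$.*

*Proof.* For $t>0$ let

$$z=\frac{1+\mathrm it}{1-\mathrm it},\qquad d\mu=\frac{2\sin\theta}{\pi}\,\frac{t^{\gamma-1}}{1+t^2}\,dt.$$

By Euler's beta integral, $\mu$ is a probability measure. Put $a=n/(n+2)$ and $M_{jk}=a^{|j-k|}\int z^{j-k}d\mu$.

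For $l\ge1$, the function $z^l/(1+t^2)$ has its only pole at $t=-\mathrm i$ and decays like $|t|^{-2}$. Rotating the contour to $t=\mathrm is$ gives

$$\int_0^\infty\frac{z^l\,t^{\gamma-1}}{1+t^2}\,dt=e^{\mathrm i\theta}\int_0^\infty\frac{(1-s)^{l-1}}{(1+s)^{l+1}}\,s^{\gamma-1}ds\in e^{\mathrm i\theta}\mathbb R .$$

Now let $P=(a^{|j-k|})$ and $v_k=\bar z^k$. The tridiagonal inverse of $P$ gives

$$v^*P^{-1}v=|v_1|^2+\sum_{k=2}^n\frac{|v_k-av_{k-1}|^2}{1-a^2}=\frac{\frac{2n}{n+1}+n^2t^2}{1+t^2}.$$

Since $P\succeq vv^*/(v^*P^{-1}v)$, conjugating by $\operatorname{diag}(z^k)$ and integrating yields

$$M\succeq\int\frac{1+t^2}{2+n^2t^2}\,d\mu\;\mathbf 1\mathbf 1^\top=\frac12\Big(\frac{\sqrt2}{n}\Big)^{\gamma}\mathbf 1\mathbf 1^\top. \qquad ∎$$

**Lemma 3.2.** *Consider a real trajectory for a consecutive cover, and an interval $J$ of $n$ steps. Assume either that no index wraps, or that $J=\{1,\dots,K\}$ and $y_0$ vanishes on $\mathcal I_K$. Let $\mathcal U$ be the set of indices that do not wrap, and let $\sigma_i$ be the first active step of $i\in\mathcal U$. Put*

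$$s=\sum_{k\in J}d_k,\qquad b(i)=\sum_{k\in J,\;k\le\sigma_i}g_k(i)-\sum_{k\in J,\;k>\sigma_i}g_k(i),\qquad D_J=\sum_{k\in J}\|d_k\|_A^2 .$$

*Then*

$$\sum_{i\in\mathcal U}\big(s(i)^2+b(i)^2\big)\le4\sec\theta\;n^\gamma D_J .$$

*Proof.* Fix an index $i$, and abbreviate $d_k(i)$ and $g_k(i)$ to $\mathsf d_k$ and $\mathsf g_k$. We define a vector $v=v^{(i)}\in\mathbb C^J$.

If $i$ is active on $[\sigma,\tau]$, then $\mathsf d_k=0$ outside $[\sigma,\tau]$ and $\mathsf g_k=0$ on $(\sigma,\tau]$. Set

$$v_k=\mathsf d_k-e^{-\mathrm i\theta}\mathsf g_k\quad(k\le\sigma),\qquad v_k=\mathsf d_k-e^{\mathrm i\theta}\mathsf g_k\quad(k>\sigma).$$

If $i$ wraps and is active on $[1,\tau]\cup[\sigma,K]$, then $\mathsf d_k=0$ on $(\tau,\sigma)$ and $\mathsf g_k=0$ outside $(\tau,\sigma]$. Set

$$v_k=e^{-\mathrm i\theta}\mathsf d_k-\mathsf g_k\quad(k\le\tau),\qquad v_k=e^{\mathrm i\theta}\mathsf d_k-\mathsf g_k\quad(k>\tau).$$

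Expand $\bar v_jv_k$ for $j>k$. In both cases, every nonzero mixed product $\mathsf d_j\mathsf g_k$ or $\mathsf g_j\mathsf d_k$ has coefficient $-e^{-\mathrm i\theta}$. Each unmixed product has coefficient $1$ or $e^{-2\mathrm i\theta}$. Therefore

$$\operatorname{Re}(e^{\mathrm i\theta}\bar v_jv_k)=\cos\theta\,(\mathsf d_j\mathsf d_k+\mathsf g_j\mathsf g_k)-\mathsf d_j\mathsf g_k-\mathsf g_j\mathsf d_k,\qquad |v_k|^2=\mathsf d_k^2+\mathsf g_k^2-2\cos\theta\,\mathsf d_k\mathsf g_k .$$

Let $B=2\sec\theta\,A-I-A^2$, which is positive semidefinite by (2.1). Summed over $i$, the two expressions become $-\cos\theta\,d_j^\top Bd_k$ and $-d_k^\top Bd_k+2\sin^2\theta\sec\theta\,\|d_k\|_A^2$. With $M$ from Lemma 3.1, we obtain the identity

$$\sum_i v^{(i)*}Mv^{(i)}+\sum_{j,k\in J}(\operatorname{Re}M_{jk})\,d_j^\top Bd_k=2\sin^2\theta\sec\theta\,D_J .$$

Both $M$ and $\operatorname{Re}M$ dominate $\mathbf 1\mathbf 1^\top/(2n^\gamma)$, and $(d_j^\top Bd_k)$ is positive semidefinite. Hence

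$$\sum_i|\mathbf 1^\top v^{(i)}|^2+s^\top Bs\le4\sin^2\theta\sec\theta\,n^\gamma D_J. \tag{3.1}$$

Put $w=s-\cos\theta\,As$. For $i\in\mathcal U$ we have $|\mathbf 1^\top v^{(i)}|^2=w(i)^2+\sin^2\theta\,b(i)^2$. For $i\notin\mathcal U$ we have $(As)(i)=0$, so taking the real part gives $|\mathbf 1^\top v^{(i)}|^2\ge w(i)^2-\sin^2\theta\,s(i)^2$. Finally,

$$s^\top Bs\ge\cos^2\theta\,s^\top Bs=\sin^2\theta\,\|s\|^2-\|w\|^2 .$$

Substituting these three relations in (3.1) proves the lemma. ∎

**Theorem 3.3.** *Let $A$ have condition number at most $\kappa$, let the cover be consecutive, and put $N_*=(\kappa+1)K^\gamma$. Then $N\le N_*$, and for $r\ge1$,*

$$\mathrm{err}_r\le\Big(\frac{N_*-1}{N_*+1}\Big)^{r-1}\mathrm{err}_0 .$$

*If no index wraps, the exponent $r-1$ can be replaced by $r$.*

*Proof.* Let $x_0$ lie in the range of $Q_K$, or be arbitrary if no index wraps. Apply Lemma 3.2 to the whole iteration. Then $s=x_0-x_K$ and $b=y_0+y_K$ on $\mathcal U$. Both $y_0$ and $y_K$ vanish outside $\mathcal U$, so

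$$\sum_{i\in\mathcal U}b(i)^2\ge\kappa^{-1/2}\|x_0+x_K\|_A^2,\qquad \|s\|_A^2\le\|s|_{\mathcal U}\|\,\|As\|\le\kappa^{1/4}\|s|_{\mathcal U}\|\,\|s\|_A .$$

The lemma and the parallelogram law give

$$\|x_0\|_A^2+\|x_K\|_A^2\le N_*\big(\|x_0\|_A^2-\|x_K\|_A^2\big).$$

Since $T$ maps into the range of $Q_K$, this bounds $\|T^r\|_A$ and $\rho$. Lemma 2.1 completes the proof. ∎

### 3.2. Influence of the Overlap

For narrower overlap, we apply Lemma 3.2 to short groups of steps. The groups are then combined by the dyadic argument of Rademacher and Menshov.

**Theorem 3.4.** *Let $A$ have condition number at most $\kappa$. Suppose the cover is consecutive, no index wraps, and each index lies in at most $\nu\le K$ sets. Then $N\le C\nu^\gamma\log^2(2K/\nu)$.*

*Proof.* Divide the steps into $q=\lceil K/\nu\rceil$ intervals $J_j$ of length $\nu$, the last possibly shorter. Lemma 3.2 gives vectors $s_j,b_j$ with $\sum_j(\|s_j\|^2+\|b_j\|^2)\le C\nu^\gamma D$. Each index is active in at most two intervals, so $\|\sum_{j\in P}s_j\|^2\le2\sum_{j\in P}\|s_j\|^2$ for every set $P$.

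If $\sigma_i\in J_j$, then $y_{\sigma_i}(i)=0$ gives

$$y_0(i)=\tfrac12(As_j+b_j)(i)+\sum_{l<j}(As_l)(i).$$

The set $\{1,\dots,j-1\}$ is a disjoint union of at most $L=\lceil\log_2q\rceil$ dyadic intervals, with lengths among $1,2,\dots,2^{L-1}$. Let $P$ range over all dyadic intervals of these lengths in $\{1,\dots,q\}$. The Cauchy–Schwarz inequality gives

$$\|y_0\|^2\le(L+1)\Big(\sum_j\|As_j+b_j\|^2+\sum_P\Big\|A\sum_{l\in P}s_l\Big\|^2\Big)\le C(L+1)^2\nu^\gamma D .$$

The result follows from $\|x_0\|_A^2\le\sqrt\kappa\,\|y_0\|^2$. ∎

### 3.3. Arbitrary Covers

Lemma 3.2 does not apply when indices leave and re-enter the sets repeatedly. The growth in $K$ is nevertheless sublinear.

**Theorem 3.5.** *There is an absolute constant $C_1$ such that $N\le C_1\kappa^2K^{1-1/(400\kappa)}$ for every cover and every $A$ with condition number at most $\kappa$.*

*Proof.* Repeat the last set until there are $2^L<2K$ steps. For a dyadic interval $J$ of steps, with halves $J'$ and $J''$, let $s_J=\sum_{k\in J}d_k$. Put

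$$S_l=\sum_{|J|=2^l}\|s_J\|_A^2,\qquad Y_l=\sum_{|J|=2^l}\|s_{J'}-s_{J''}\|_A^2=2S_{l-1}-S_l .$$

For a scalar sequence $f$, write $f(P)=\sum_{k\in P}f_k$. Let $\operatorname{dev}_Jf$ be the maximum of $\big|f(P)-\frac{|P|}{|J|}f(J)\big|$ over initial segments $P$ of $J$. Then

$$\operatorname{dev}_Jf\le\tfrac12|f(J')-f(J'')|+\max(\operatorname{dev}_{J'}f,\operatorname{dev}_{J''}f).$$

Take $f$ to be either $\mathsf d=(d_k(i))_k$ or $\mathsf g=(g_k(i))_k$. By induction and (2.1),

$$\Big(\sum_i\sum_{|J|=2^l}(\operatorname{dev}_Jf)^2\Big)^{1/2}\le\tfrac12\kappa^{1/4}\sum_{j=1}^l\sqrt{Y_j}. \tag{3.2}$$

Let $|J|\ge4$. If $i$ is inactive throughout the first or the last quarter of $J$, then $|\mathsf d(J)|\le4\operatorname{dev}_J\mathsf d$. Otherwise $y_k(i)$ vanishes at two steps at least $|J|/2$ apart, and $|\mathsf g(J)|\le4\operatorname{dev}_J\mathsf g$. Since $S_l=\sum_i\sum_{|J|=2^l}\mathsf d(J)\mathsf g(J)$, Cauchy–Schwarz and (3.2) give

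$$\sqrt{S_l}\le4\sqrt\kappa\sum_{j=1}^l\sqrt{Y_j}\qquad(l\ge2).$$

Set $t=\frac12(1+\frac1{400\kappa})$ and $Z=\sum_{l=0}^Lt^lS_l$. We have $S_0=D$, $S_1\le2D$ and $16(1-\sqrt t)^{-2}\le200$. Young's convolution inequality therefore yields

$$Z\le3D+200\kappa\sum_{l=1}^Lt^lY_l\le3D+200\kappa\big((2t-1)Z+D\big),$$

so $Z\le406\kappa D$.

Finally, $y_0(i)$ is the sum of $g_k(i)$ up to the first active step of $i$. This range is a union of dyadic intervals of distinct lengths, so $\|y_0\|\le\kappa^{1/4}\sum_l\sqrt{S_l}$. Hence $\|x_0\|_A^2\le\kappa Z\,t^{-L}/(1-t)$, and $t^{-L}\le(2K)^{1-1/(400\kappa)}$. ∎

## 4. Matrices for Which Convergence Is Slow

The examples are easiest to describe on a complex Hilbert space $V_1\oplus\dots\oplus V_t$. Index sets are then sums of the pieces $V_j$, and trajectories are defined by (2.2). The following lemma converts such examples into real matrices.

**Lemma 4.1.** *Let a self-adjoint operator satisfying (2.1) have a trajectory $x_0\ne0,x_1,\dots,x_K$. Then there are an integer $m$ and a real symmetric matrix of order $tm$ satisfying (2.1) with the following property. When $V_j$ is replaced by the $j$th block of $m$ indices, the iteration matrix has energy norm at least $\|x_K\|_A/\|x_0\|_A$. If $x_K=\lambda x_0$, it has the eigenvalue $\lambda$.*

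*Proof.* Replace $V_j$ by the span of the $V_j$-components of $x_0,\dots,x_K$, and compress the operator to the sum of these spaces. This preserves (2.1), (2.2) and the energies. Equalise the dimensions by adding uncoupled coordinates with diagonal entry $1$. Then replace each complex coordinate by its real and imaginary parts. ∎

### 4.1. A Sliding Window

Let $z=e^{\mathrm i\omega}$, with integrals taken against $d\omega/2\pi$ on $[-\pi,\pi]$. Let $V=V_L\oplus V_R$ consist of two copies of $L^2$ of the circle. Fix $\nu\ge2$ and put $n=\nu-1$.

Split each copy into $\nu$ pieces according to the Fourier indices $\{j\le1\},\{2\},\dots,\{\nu-1\},\{j\ge\nu\}$. Number the pieces $V_1,\dots,V_{2\nu}$, with those of $V_L$ first. The windows are

$$W_k=V_{k+1}\oplus\dots\oplus V_{k+\nu},\qquad0\le k\le\nu .$$

Thus $W_0=V_L$ and $W_\nu=V_R$. For $1\le k\le n$, the window $W_k$ contains the Fourier indices $j>k$ of $V_L$ and $j\le k$ of $V_R$.

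For $0<a\le1$ define

$$\varphi=\Big(\frac{1+az}{1-az}\Big)^{\gamma/2}=|\varphi|e^{\mathrm i\alpha/2},\qquad \Phi=|\varphi|^2+|\varphi|^{-2},\qquad \psi=z+\dots+z^n .$$

Here $|\alpha|\le\theta$. Since $\gamma<1$, both $\varphi$ and $\varphi^{-1}$ lie in the Hardy space $H^2$. Both have real Taylor coefficients and constant term $1$. Let $A_0$ be multiplication by

$$\begin{bmatrix}\sec\alpha&-\mathrm i\tan\alpha\\ \mathrm i\tan\alpha&\sec\alpha\end{bmatrix}.$$

This matrix has determinant $1$ and eigenvalues $\sec\alpha\pm\tan\alpha$, so $A_0$ satisfies (2.1). When $a=1$, its off-diagonal blocks are multiples of the discrete Hilbert transform.

**Lemma 4.2.** *There is a trajectory for $A_0$ through $W_0,\dots,W_\nu$ whose initial and final residuals satisfy $y^{\rm in}\in V_R$ and $y^{\rm out}\in V_L$. Its initial and final energies are*

$$\int|\psi|^2\Phi\sec\alpha\;\pm\;2n,$$

*so $D=4n$. Its total correction $d=x^{\rm in}-x^{\rm out}$ satisfies $|d|^2=|y^{\rm in}|^2+|y^{\rm out}|^2=2|\psi|^2\Phi$ pointwise. The vectors $d$, $y^{\rm in}$ and $y^{\rm out}$ have real Fourier coefficients.*

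*Proof.* Let $f=\big(\varphi-\varphi^{-1},\ \overline{\varphi+\varphi^{-1}}\big)$. Using $\bar\varphi=e^{-\mathrm i\alpha}\varphi$, direct multiplication gives $A_0f=\bar f$. The components $f_L$ and $f_R$ have Fourier supports in $j\ge1$ and $j\le0$, respectively. For $0\le k\le n$ set

$$y_k=\Big(-\bar f_L\sum_{l=1}^kz^l,\ \ \bar f_R\sum_{l=k+1}^nz^l\Big),\qquad x_k=A_0^{-1}y_k .$$

Then $x_{k-1}-x_k=z^kf\in W_k$ and $y_k\perp W_k$ for $1\le k\le n$. Since $y_0\perp W_0$ and $y_n\perp W_\nu$, the first and last windows make no correction. This verifies (2.2), with $d=\psi f$.

The formulas follow from $|\varphi\pm\varphi^{-1}|^2=\Phi\pm2\cos\alpha$, since the diagonal entries of $A_0^{-1}$ equal $\sec\alpha$. ∎

### 4.2. Consecutive Covers

**Theorem 4.3.** *For every $\kappa>1$ and $K\ge2$, there are a real symmetric positive definite matrix with condition number at most $\kappa$ and a consecutive cover by $K$ contiguous sets of equal size such that*

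$$N\ge\tfrac1{320}(\kappa+1)K^\gamma .$$

*Proof.* First let $K\ge4$. Take $a=1$ and $\nu=\lfloor K/2\rfloor$, so that $n\ge K/5$. We have

$$\Phi=|\cot(\omega/2)|^\gamma+|\tan(\omega/2)|^\gamma\ge|2/\sin\omega|^\gamma\ge|2/\omega|^\gamma .$$

Also, $|\psi|\ge2n/\pi$ for $|\omega|\le\pi/n$, and $1-\gamma\le\cos\theta$. Hence

$$\int|\psi|^2\Phi\ge\frac{4n}{\pi^2}\,\frac{(2n/\pi)^\gamma}{1-\gamma}\ge\frac{8\sec\theta}{\pi^3}\,n^{1+\gamma}.$$

Apply Lemma 4.1 to the trajectory of Lemma 4.2. Let $U$ be the resulting product of projections for $W_0,\dots,W_\nu$, and put $u=\|U\|_A^2$. Since $\sec\alpha=\sec\theta$ almost everywhere,

$$\frac{1+u}{1-u}\ge\frac{\sec\theta}{2n}\int|\psi|^2\Phi\ge\frac{4\sec^2\theta}{\pi^3}\,n^\gamma\ge\frac{(\kappa+1)K^\gamma}{5\pi^3}.$$

Use the cover $W_0,\dots,W_\nu,W_{\nu-1},\dots,W_1$, repeating $W_\nu$ if $K$ is odd. It is consecutive. If $Q$ is the projection for $W_0$, then $T=TQ$ and $QT=U^\dagger U$, where $\dagger$ denotes the adjoint in the energy inner product. Thus $\rho=u$, and

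$$N=\frac{1+u^2}{1-u^2}\ge\frac12\cdot\frac{1+u}{1-u}.$$

The claim follows because $10\pi^3<320$.

For $K=2,3$, take $A=\begin{bmatrix}1&\sin\theta\\ \sin\theta&1\end{bmatrix}$ with singleton sets, repeating the last if necessary. Then $\rho=\sin^2\theta$ and $N\ge\frac12\sec^2\theta\ge(\kappa+1)/8$. ∎

### 4.3. Regular Covers

The regular cover only moves forward, so a slow eigenvector must be produced differently. We couple many copies of the sliding window so that the other copies restore each one's initial residual. Choosing $a<1$ leaves room for this coupling within (2.1).

**Lemma 4.4.** *For every $\nu\ge1$ there are an operator $A_0$ on $2\nu$ pieces, a trajectory through $W_0,\dots,W_\nu$, and a positive operator $\chi$ with the following properties. The residuals satisfy $y^{\rm in}\perp W_0$ and $y^{\rm out}\perp W_\nu$. The numbers $d^*y^{\rm in}$ and $d^*y^{\rm out}$ are real. Moreover,*

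$$\|d\|^2\ge c\nu^\gamma D>0,\qquad \kappa^{-1/2}I+c\chi\preceq A_0\preceq\kappa^{1/2}I-c\chi, \tag{4.1}$$

$$|v^*w|^2\le C\|d\|^2\,v^*\chi v\qquad\text{for all }v\text{ and all }w\in\{d,y^{\rm in},y^{\rm out}\}. \tag{4.2}$$

*Proof.* For $\nu=1$, take $A_0=\chi=I$ on $\mathbb C^2$, with $d=y^{\rm in}=(0,1)$ and $y^{\rm out}=0$.

For $\nu\ge2$, use Lemma 4.2 with $a=1-1/\nu$. Put $\ell=|1-az|$, which is comparable to $\nu^{-1}+|\omega|$. Let $\chi$ be multiplication by $1/(\nu\ell)$.

For $|\omega|\le1/\nu$ we have $|\psi|\ge\nu/\pi$ and $\Phi\ge(\nu/2)^\gamma$. Thus $\|d\|^2\ge c\nu^{1+\gamma}$, while $D=4n$. Next,

$$\frac{\theta-|\alpha|}{\gamma}\ge\cos\frac\alpha\gamma=\frac{1-a^2}{\ell\,|1+az|}\ge\frac1{\nu\ell}.$$

The function $\sec t+\tan t$ has derivative at least $\frac12$ on $[-\theta,\theta]$ and equals $\kappa^{\pm1/2}$ at $\pm\theta$. This proves (4.1).

Finally, $|\psi|\le3/\ell$ and $|1\pm az|\ge\frac12|1\pm z|$. Since $0<\gamma<1$,

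$$\int\nu\ell\,|d|^2\le C\nu\int\big(\ell^{-1-\gamma}+\ell^{\gamma-1}|1+az|^{-\gamma}\big)\le C\nu^{1+\gamma}\le C\|d\|^2 .$$

As $|w|\le|d|$ pointwise, Cauchy–Schwarz gives (4.2). ∎

**Theorem 4.5.** *For each $\kappa>1$ there are $c,C_0>0$ with the following property. For every odd $\nu\ge1$ and every $K\ge C_0\nu$, there are a block size $m$ and a real symmetric positive definite matrix of order $Km$, with condition number at most $\kappa$, for which the regular cover of width $\nu$ has*

$$N\ge c\,\nu^\gamma\log^2(K/\nu).$$

*Proof.* Let $q=2q'+1$ be the largest odd integer not exceeding $K/(3\nu)$. Take $q$ copies of the space in Lemma 4.4. For $0\le j<q$, place the pieces of copy $j$ in blocks $3\nu j+1,\dots,3\nu j+2\nu$. Assign the zero space to all other blocks.

Each set of the regular cover meets at most one copy. Its successive intersections with that copy are parts of $W_0$, then $W_0,\dots,W_\nu$, then parts of $W_\nu$.

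Let $\Gamma$ be the Hermitian circulant of order $q$ with zero diagonal and

$$\Gamma_{j,j\pm l}=\pm\mathrm i/l,\qquad1\le l\le q'.$$

This is the classical example for triangular truncation (compare [8, 9]). Its eigenvalues are sums $-2\sum_{l\le q'}\sin(l\omega)/l$, so its norm is bounded by an absolute constant. We take

$$A=I_q\otimes A_0+\Gamma\otimes X,$$

where the self-adjoint operator $X$ is chosen below.

**Step 1: the eigenvalue.** Put $E=d^*A_0d$ and $\delta=D/E$, so that $0<\delta\le C$ by (4.1). Let $G$ be a large constant, to be fixed in Step 2. For $\xi\in\mathbb C$ write

$$\zeta=e^{2\xi/q},\qquad\lambda=\zeta^q,\qquad\Sigma=\sum_{l=1}^{q-1}\Gamma_{0l}\zeta^l .$$

We seek a small $\xi$ for which

$$\Sigma=G\,[1+\lambda-\delta(1-\lambda)]. \tag{4.3}$$

With $t_l=1-2l/q$, this equation is equivalent to

$$\sum_{l=1}^{q'}\frac{\sinh(t_l\xi)}{l}=\mathrm iG(\cosh\xi+\delta\sinh\xi).$$

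Let $\Lambda=\sum_{l\le q'}t_l/l\ge\log q'-1$. If $q$ is large in terms of $G$ and $\kappa$, then throughout the disc $|\xi|\le4G/\Lambda$ we have $|\xi|\le\frac12$ and $|\cosh\xi+\delta\sinh\xi-1|\le\frac12$.

On the boundary of this disc, $|\Lambda\xi|=4G$. There the left side differs from $\Lambda\xi$ by at most $G$, and the right side has modulus at most $3G/2$. Rouché's theorem gives a root in the disc, and $\xi=0$ is not a root. Consequently,

$$0<|1-\lambda|\le CG/\log q,\qquad|\lambda|\le e,\qquad|\Sigma|\ge G/2. \tag{4.4}$$

**Step 2: the coupling.** Put $u=(y^{\rm out}-\lambda y^{\rm in})/\Sigma$. We have $d^*(y^{\rm in}-y^{\rm out})=E$ and $d^*(y^{\rm in}+y^{\rm out})=D$. Hence (4.3) gives $d^*u=-E/(2G)$, which is real. Therefore

$$X=\frac{ud^*+du^*}{\|d\|^2}-\frac{d^*u}{\|d\|^4}\,dd^*$$

is self-adjoint and satisfies $Xd=u$. By (4.2) and (4.4), $|v^*Xv|\le(C/G)\,v^*\chi v$, with $C$ independent of $G$.

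Diagonalising $\Gamma$ and using (4.1), we see that $A$ satisfies (2.1) when $G$ is large enough in terms of $\kappa$. Fix such a $G$, and then choose $C_0$ so that Step 1 applies.

**Step 3: the eigenvector.** Let $x$ have component $\zeta^jd/(1-\lambda)$ in copy $j$. We show by induction that, starting from $x$, the steps on copy $j$ subtract $\zeta^jd$ from this component.

Suppose this holds for all earlier copies. Their components have then been multiplied by $\lambda=\zeta^q$. The residual in copy $j$ is therefore

$$\frac{\zeta^j}{1-\lambda}\,(A_0d+\Sigma Xd)=\frac{\zeta^j}{1-\lambda}\,(y^{\rm in}-y^{\rm out}+y^{\rm out}-\lambda y^{\rm in})=\zeta^jy^{\rm in}.$$

The diagonal block of $A$ on this copy is $A_0$. The corrections are thus those of Lemma 4.4 multiplied by $\zeta^j$, and the partial windows change nothing. This completes the induction, so $Tx=\lambda x$.

By (2.3) and (2.1),

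$$(1-|\lambda|^2)\|x\|_A^2=D\sum_j|\zeta|^{2j},\qquad\|x\|_A^2\ge\frac{\|d\|^2}{\sqrt\kappa\,|1-\lambda|^2}\sum_j|\zeta|^{2j}.$$

Combining these with (4.1) and (4.4) gives $1-|\lambda|^2\le C\nu^{-\gamma}\log^{-2}q$. Lemma 4.1 now supplies the required real matrix. ∎

**Corollary 4.6.** *Fix $\kappa>1$. For every sufficiently large $K$ there is a symmetric positive definite matrix with condition number at most $\kappa$, divided into $K$ equal blocks, with both of the following properties.*

1. *Without overlap, IBMI has $N\le C\log^2K$.*
2. *With a regular cover whose overlap $h$ is of order $p$, and the identity initial guess, $\mathrm{err}_r\ge(1-CK^{-\gamma})^r$ for every $r$.*

*Proof.* Apply Theorem 4.5 with the largest odd $\nu\le K/C_0$. Rescale so that $A\succeq2I$, and use Lemma 2.1 for the second property. The first is Theorem 3.4 with $\nu=1$, applied to the same matrix. ∎

## 5. Discussion

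For consecutive covers, Theorem 3.3 gives a multi-block, overlapping counterpart of the two-block convergence theorem in [11]. By Theorem 4.3, no bound on $N$ in terms of $\kappa$ and $K$ can improve it by more than an absolute constant. For regular covers, fixed $\kappa$ and large $K/\nu$, the law $\nu^\gamma\log^2(K/\nu)$ connects the logarithmic behaviour of Gauss–Seidel to a power law. In particular, polylogarithmic bounds in $K$ fail for undamped overlapping iterations at every $\kappa>1$. The statements about $T$ apply equally to multiplicative Schwarz with exact solves on coordinate blocks.

These results do not conflict with the speed-ups reported in [11]. Those experiments use a few blocks, modest overlap and kernels that decay away from the diagonal. Our examples are asymptotic, and the constant $C_0$ has not been optimised. They show that a proof of the benefit of wide overlap must use more about the matrix than its condition number.

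Two questions remain open. For arbitrary covers, Theorems 3.5 and 4.3 place the worst-case exponent of $K$ between $\gamma$ and $1-1/(400\kappa)$, and we do not know whether it equals $\gamma$. For regular covers, we have not determined how the constants depend on $\kappa$.

## References

[1] M. Benzi, A. Frommer, R. Nabben and D. B. Szyld, *Algebraic theory of multiplicative Schwarz methods*, Numer. Math., 89 (2001), pp. 605–639.

[2] J. H. Bramble, J. E. Pasciak, J. Wang and J. Xu, *Convergence estimates for product iterative methods with applications to domain decomposition*, Math. Comp., 57 (1991), pp. 1–21.

[3] S. Denisov, *The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,1/w\in L^\infty(\mathbb T)$*, arXiv:1611.00267.

[4] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program., 145 (2014), pp. 451–482.

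[5] I. Gohberg and N. Krupnik, *One-Dimensional Linear Singular Integral Equations*, Birkhäuser, 1992.

[6] R. M. Gower and P. Richtárik, *Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1380–1409.

[7] M. Griebel and P. Oswald, *On the abstract theory of additive and multiplicative Schwarz algorithms*, Numer. Math., 70 (1995), pp. 163–180.

[8] P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing, 52 (1994), pp. 245–255.

[9] P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, arXiv:1510.04727.

[10] J. Park, *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, arXiv:2612.49630.

[11] A. Paterson, J. Pestana and V. Dolean, *An iterative block matrix inversion (IBMI) algorithm for symmetric positive definite matrices with applications to covariance matrices*, arXiv:2502.06377.

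[12] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, arXiv:1604.07130.

[13] J. Xu and L. Zikatanov, *The method of alternating projections and the method of subspace corrections in Hilbert space*, J. Amer. Math. Soc., 15 (2002), pp. 573–597.
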